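\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the mixing bound for Markov chains\\ in random environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lovas and Truquet bounded the coupling and strong mixing coefficients of a Markov chain in a strongly mixing environment, under drift and small set conditions with random, unbounded parameters. We give a short and elementary proof of their theorem, with explicit constants. One coupling attempt at a deterministic time yields a linear recursion for the annealed non-coupling probability, and the theorem follows by iteration. No return times and no concentration inequalities are needed. The recursion also removes the logarithmic factor from the known polynomial rates.
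\end{abstract}

\section{Introduction}

An autoregression with exogenous covariates, a queue with dependent arrivals and a Langevin algorithm run on a data stream have a common structure: once the input $(Y_t)_t$ is frozen, the state $(X_t)_t$ is an inhomogeneous Markov chain. Such processes are called Markov chains in random environments (MCREs). Their ergodic theory was developed in \cite{cogburn,kifer} and, under drift and small set conditions, in \cite{LR,T21}. For annealed limit theorems, one wants the pair $(X_t,Y_t)_t$ to inherit the strong mixing of the environment, with a rate.

Under a global Doeblin condition, Truquet \cite{T23} obtains such a rate by bounding the non-coupling probability by the expectation of a product of local functions of the environment. Similar products are used in \cite{LRT}, for random maps that contract up to a bounded perturbation, and in \cite{hafouta}, for quenched rates in the Doeblin case. Lovas \cite{lovas} allows a random drift, but asks for a uniform minorization constant and geometric long-term contractivity. The main theorem of Lovas and Truquet \cite[Theorem 2.8]{LT} is free of these restrictions.

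Their proof, the only one we know of, builds on \cite{T21} and has three stages. The chain is first sampled at random times where the environment is favourable. A quenched coupling bound is then derived from exponential moments of the return times of the sampled chain to a small set. Finally, the number of favourable times is controlled by a truncation and an exponential inequality for mixing sequences.

We replace these stages by one estimate. Suppose that two trajectories have not met by time $m$, and try to couple them at time $m+q$. With probability at least $1/2$, the environment is favourable during the last $i$ steps before the attempt, and this event is almost independent of the earlier failure. Markov's inequality then puts both trajectories in a fixed small set with conditional probability at least $1/2$, up to an error due to their positions $i$ steps earlier. This error only has to be small \emph{on average}, so no quenched contraction is required. Thus a fixed fraction of the non-coupling probability disappears every $q+1$ steps, up to an additive error.

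Several ingredients are borrowed. The coupling is the splitting of \cite{AN,nummelin}, written as a random map as in \cite{LR,lovas,LT}. Favourable events of this kind come from \cite{T21,LT}, and the truncation of the drift at lag $i$ from \cite{LT}. The closest precedent for the recursion is the treatment of the Doeblin case in \cite[Theorem 1]{T23}, where the attempts are also deterministic and well separated, but there is no Lyapunov function to control. For homogeneous chains, a proof of Harris' theorem without return times is given in \cite{HM}. Our contribution is the recursion under random drift and local minorization.

Section \ref{sec:main} contains the statements. The whole proof of the theorem is in Appendix \ref{ap:proof}. The corollaries are proved in Appendix \ref{ap:cor}, and Appendix \ref{ap:annex} gives two examples concerning the hypotheses.

\bigskip\noindent
{\bf Notations and conventions.} We write $\N=\{0,1,\ldots\}$. Empty sums equal $0$ and empty products equal $1$. For a process $W$ indexed by $\N$ or $\Z$, $\F^W_{s,t}$ is the $\sigma$-algebra generated by those $W_k$ with $s\le k\le t$, and
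$$
\alpha^W(n)=\sup\left\{|\P(A\cap B)-\P(A)\P(B)| : j\in\Z,\ A\in\F^W_{-\infty,j},\ B\in\F^W_{j+n,\infty}\right\}.
$$
The process is $\alpha$-mixing if $\alpha^W(n)\to0$.

\section{Main results}\label{sec:main}

Let $\X$ and $\Y$ be Polish spaces, $Q$ a probability kernel from $\Y\times\X$ to $\X$, and $Y=(Y_t)_{t\in\N}$ a $\Y$-valued process, which need not be stationary. We consider the MCRE defined by
$$
\P(X_{t+1}\in\cdot\mid X_0,\ldots,X_t,Y)=Q(Y_t,X_t,\cdot),\qquad X_0\text{ independent of }Y.
$$

Let $(\eps_t)_{t\ge1}$ be i.i.d., uniform on $[0,1]$ and independent of $(X_0,Y)$. A measurable map $f:\X\times\Y\times[0,1]\to\X$ \emph{represents} $Q$ if $f(x,y,\eps_1)$ has law $Q(y,x,\cdot)$ for all $x,y$. The trajectory started from $x$ at time $j$ is then
$$
Z^x_{j,j}=x,\qquad Z^x_{j,t+1}=f(Z^x_{j,t},Y_t,\eps_{t+1}),\quad t\ge j.
$$

\subsection{Coupling and transfer of mixing}

For a fixed $x_0\in\X$, the coupling coefficient of \cite{LT} is
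$$
b(n)=\sup_{j\in\N}\P\left(Z^{X_j}_{j,j+n}\ne Z^{x_0}_{j,j+n}\right).
$$
We realize the chain as $X_t=Z^{X_0}_{0,t}$, so that $Z^{X_j}_{j,t}=X_t$. In \cite{LT} the noise is taken independent of $X$. This gives the same $b(n)$, because the joint law of $X_j$, $Y$ and $(\eps_t)_{t>j}$ is the same.

\begin{assumption}\label{as}
There are measurable functions $V:\X\to[0,\infty)$, $\gamma:\Y\to(0,\infty)$ and $K:\Y\to[1,\infty)$ such that $\E V(X_0)<\infty$ and
\begin{equation}\label{eq:drift}
\int V(z)\,Q(y,x,\mathrm{d}z)\le\gamma(y)V(x)+K(y),\qquad x\in\X,\ y\in\Y.
\end{equation}
For every $R>0$, there are a probability kernel $\nu_R$ from $\Y$ to $\X$ and a measurable function $\beta(R,\cdot):\Y\to[0,1)$ such that
\begin{equation}\label{eq:minor}
Q(y,x,\cdot)\ge(1-\beta(R,y))\,\nu_R(y,\cdot)\qquad\text{whenever }V(x)\le R.
\end{equation}
With $\gamma_t=\gamma(Y_t)$, $K_t=K(Y_t)$ for $t\ge0$, and $K_{-1}=1$, these parameters satisfy:
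\begin{itemize}
\item[\bf A1] $\sum_{\ell\ge0}d_\ell<\infty$, where $d_0=\sup_{t\ge0}\E[K_t+\gamma_t]$ and $d_\ell=\sup_{t\ge-1}\E[K_t\gamma_{t+1}\cdots\gamma_{t+\ell}]$ for $\ell\ge1$.
\item[\bf A2] $\lim_{\bar\beta\uparrow1}\sup_{t\in\N}\P(\beta(R,Y_t)>\bar\beta)=0$ for every $R>0$.
\end{itemize}
\end{assumption}

\paragraph{Note.} This is Assumption 2.4 of \cite{LT}, with two tacit conditions written out: $K\ge1$ and $\E V(X_0)<\infty$. Both are used in the original proof (see Lemmas 2.6 and A.5 there), and Appendix \ref{ap:annex} shows that the theorem is false if either is dropped.

\medskip
Put $r_i=\sum_{\ell\ge i}d_\ell$ and observe that $r_0\ge1$. Using {\bf A2}, we fix $R$ and $\eta\in(0,1)$ with
\begin{equation}\label{eq:Reta}
R=16r_0,\qquad \sup_{t\in\N}\P\left(\beta(R,Y_t)>1-\eta\right)\le\frac14,
\end{equation}
and we set
$$
\theta=1-\eta/4,\qquad \kappa=\sqrt\theta,\qquad c=2+\E V(X_0)+V(x_0).
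$$
The next statement is Theorem 2.8 of \cite{LT}, with explicit constants.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as} be in force and let $Y$ be $\alpha$-mixing. There is a map $f$ representing $Q$ such that, for every $x_0\in\X$ and $n\ge1$,
$$
b(n)\le c\,\Delta(n),\qquad\text{where}\quad \Delta(n)=\inf_{1\le i\le q\le n}\left\{r_i+\kappa^{n/q}+\alpha^Y(q+1-i)\right\}.
$$
\end{theorem}

We obtain it by iterating the inequality
\begin{equation}\label{eq:rec}
b(n+q+1)\le\theta\,b(n)+(1-\theta)\,c\left\{r_i+\alpha^Y(q+1-i)\right\},\qquad n\ge0,\ 1\le i\le q.
\end{equation}
Bounds on the mixing coefficients follow. The first one is Corollary 2.9 of \cite{LT}.

\begin{corollary}\label{cor:mix}
Under the hypotheses of Theorem \ref{thm:main}:
\begin{enumerate}
\item $\alpha^{X,Y}(n)\le2c\,\Delta(n)$ for all $n\ge1$.
\item If $r_n+\alpha^Y(n)=O(n^{-a})$ for some $a>0$, then $b(n)=O(n^{-a})$ and $\alpha^{X,Y}(n)=O(n^{-a})$.
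\end{enumerate}
\end{corollary}

\paragraph{Notes}
\begin{enumerate}
\item For $\alpha^Y(n)=O(n^{-a})$ and geometrically decaying $d_\ell$, the rate in \cite{LT} is $n^{-a}\log^an$. The same logarithm appears, under other hypotheses, in \cite[Theorem 2.8]{LRT}. The rate in point 2 cannot be improved in general, since $\alpha^{X,Y}\ge\alpha^Y$.
\item The proof uses \eqref{eq:minor} only at the level $R=16r_0$, and {\bf A2} only through \eqref{eq:Reta}. The hypothesis $\alpha^Y(n)\to0$ serves only to ensure that $\Delta(n)\to0$.
\end{enumerate}

\subsection{Stationary environments}

The stationary counterparts of these bounds \cite[Theorems 2.10 and 2.12]{LT} need no second coupling argument. We construct the stationary solution directly. Its uniqueness in law, which we do not use, is due to \cite{T21}.

\begin{corollary}\label{cor:stat}
Suppose in addition that $(Y_t)_{t\in\Z}$ is stationary, extend the noise to $\Z$, and put $c_0=2+2V(x_0)$. There is a stationary process $(X^*_t,Y_t)_{t\in\Z}$ such that $X^*$ is an MCRE, $X^*_{t+1}=f(X^*_t,Y_t,\eps_{t+1})$ a.s., and for $n\ge1$,
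$$
\P\left(X^*_n\ne Z^{x_0}_{0,n}\right)\le c_0\Delta(n),\qquad
\alpha^{X^*,Y}(n)\le2c_0\Delta(n),\qquad
\P(\tau>n)\le(c+c_0)\Delta(n),
$$
where $\tau=\inf\{t\ge0:X_t=X^*_t\}$.
\end{corollary}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{ap:proof}

The only result we quote is the randomization lemma \cite[Lemma 3.22]{kallenberg}: if $\mu$ is a probability kernel from a measurable space $S$ to a Polish space $\X$, there is a measurable $g:S\times[0,1]\to\X$ such that $g(s,\eps_1)$ has law $\mu(s,\cdot)$ for every $s$.

\subsection{Notations and three standard lemmas}

We first define $f$ by splitting the kernel.

\begin{lemma}\label{lem:split}
There is a map $f$ representing $Q$ such that $f(x,y,u)=f(x',y,u)$ whenever $V(x)\le R$, $V(x')\le R$, $\beta(R,y)\le1-\eta$ and $u\le\eta$.
\end{lemma}

\begin{proof}
Let $C=\{(x,y):V(x)\le R,\ \beta(R,y)\le1-\eta\}$. By \eqref{eq:minor}, the kernel equal to $(Q-\eta\nu_R)/(1-\eta)$ on $C$ and to $Q$ off $C$ is a probability kernel. Represent it by $f_1$, and represent $\nu_R$ by $f_0$. Off $C$, take $f=f_1$. On $C$, let $f(x,y,u)$ be $f_0(y,u/\eta)$ if $u\le\eta$, and $f_1\big(x,y,\frac{u-\eta}{1-\eta}\big)$ otherwise.
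\end{proof}

Next we iterate the drift condition. For $0\le s\le t$, put
$$
\cH_s=\sigma(X_0,Y,\eps_1,\ldots,\eps_s),\qquad
\Gamma_{s,t}=\gamma_s\cdots\gamma_{t-1},\qquad
S_{s,t}=\sum_{k=s}^{t-1}K_k\Gamma_{k+1,t}.
$$
The whole environment is $\cH_0$-measurable. By {\bf A1} and $K\ge1$, for $s<t$,
\begin{equation}\label{eq:means}
\E[K_s\Gamma_{s+1,t}]\le d_{t-s-1},\qquad
\E\Gamma_{s,t}\le\E[K_{s-1}\Gamma_{s,t}]\le d_{t-s},\qquad
\E S_{s,t}\le r_0.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $Z_t=Z^\xi_{j,t}$, where $\xi$ is $X_0$ or a constant. For $j\le s<t$,
$$
\E[V(Z_t)\mid\cH_s]\le\Gamma_{s,t}V(Z_s)+S_{s,t}
\qquad\text{and}\qquad
\E[\Gamma_{s,t}V(Z_s)]\le(1+\E V(\xi))\,r_{t-s}.
$$
\end{lemma}

\begin{proof}
By \eqref{eq:drift}, $\E[V(Z_{k+1})\mid\cH_k]\le\gamma_kV(Z_k)+K_k$. The first bound, which is trivial for $t=s$, follows by induction on $t$. Apply it between times $j$ and $s$, multiply by $\Gamma_{s,t}$ and integrate. Since $\xi$ is independent of $Y$, \eqref{eq:means} gives
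\[
\E[\Gamma_{s,t}V(Z_s)]\le\E V(\xi)\,\E\Gamma_{j,t}+\sum_{k=j}^{s-1}\E[K_k\Gamma_{k+1,t}]\le\E V(\xi)\,d_{t-j}+r_{t-s},
\]
and $d_{t-j}\le r_{t-s}$.
\end{proof}

Finally, independent noise does not affect mixing (compare \cite[Theorem 5.1]{bradley}).

\begin{lemma}\label{lem:mix}
Let $k,l$ be integers and $h\ge1$. If $A\in\sigma(X_0,(\eps_t)_{t\le l})\vee\F^Y_{-\infty,k}$ and $B\in\sigma((\eps_t)_{t>l})\vee\F^Y_{k+h,\infty}$, then $|\P(A\cap B)-\P(A)\P(B)|\le\alpha^Y(h)$.
\end{lemma}

\begin{proof}
Freezing $N=(X_0,(\eps_t)_t)$, which is independent of $Y$, gives
$$
|\P(A\cap B\mid N)-\P(A\mid N)\P(B\mid N)|\le\alpha^Y(h).
$$
The variables $\P(A\mid N)$ and $\P(B\mid N)$ depend on disjoint sets of coordinates of $N$, so they are independent. Take expectations.
\end{proof}

\subsection{Coupling at a deterministic time}

We now prove \eqref{eq:rec}. Fix $j,n\ge0$ and $1\le i\le q$. For $k\ge j$, write
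$$
D_k=\{X_k\ne Z^{x_0}_{j,k}\},\qquad W_k=V(X_k)+V(Z^{x_0}_{j,k}).
$$
The events $D_k$ decrease, because trajectories that meet stay together. Set
$$
m=j+n,\qquad t=m+q,\qquad s=t-i\ge m,
$$
and consider the events
$$
G=\{S_{s,t}\le R/4,\ \beta(R,Y_t)\le1-\eta\}\in\F^Y_{s,t},\qquad A=D_m\cap G\in\cH_s.
$$

By Markov's inequality, \eqref{eq:means} and \eqref{eq:Reta}, we have $\P(G)\ge1/2$. The event $D_m$ is determined by $X_0$, $\eps_1,\ldots,\eps_m$ and $Y_0,\ldots,Y_{m-1}$. As $s-(m-1)=q+1-i$, Lemma \ref{lem:mix} yields
\begin{equation}\label{eq:one}
\P(A)\ge\tfrac12\P(D_m)-\alpha^Y(q+1-i).
\end{equation}

By Markov's inequality and Lemma \ref{lem:drift}, applied to both trajectories,
\begin{equation}\label{eq:two}
\P(A\cap\{W_t>R\})\le\frac{\E[\ind_AW_t]}{R}
\le\frac{\E[\Gamma_{s,t}W_s]+2\,\E[\ind_AS_{s,t}]}{R}
\le\frac{c\,r_i}{R}+\frac12\P(A).
\end{equation}

On $A\cap\{W_t\le R\}\cap\{\eps_{t+1}\le\eta\}$, the trajectories differ at time $m$ and, by Lemma \ref{lem:split}, agree at time $t+1$. Since $\eps_{t+1}$ is independent of $\cH_t$, \eqref{eq:two} and then \eqref{eq:one} give
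\begin{align*}
\P(D_m)-\P(D_{t+1})&\ge\eta\,\P(A\cap\{W_t\le R\})
\ge\eta\Big(\frac12\P(A)-\frac{c\,r_i}{R}\Big)\\
&\ge\frac\eta4\Big(\P(D_m)-2\alpha^Y(q+1-i)-\frac{4c\,r_i}{R}\Big).
\end{align*}
Recall that $\eta/4=1-\theta$, $c\ge2$ and $R\ge4$. Hence
$$
\P(D_{j+n+q+1})\le\theta\,\P(D_{j+n})+(1-\theta)\,c\left\{r_i+\alpha^Y(q+1-i)\right\},
$$
and the supremum over $j$ gives \eqref{eq:rec}.

\subsection{Iterating the recursion}

Starting from $b(0)\le1$, induction on $k$ in \eqref{eq:rec} gives
$$
b(k(q+1))\le\theta^k+c\left\{r_i+\alpha^Y(q+1-i)\right\}.
$$
Take $k=\lfloor n/(q+1)\rfloor\ge n/(2q)-1$. Then $\theta^k\le\theta^{-1}\kappa^{n/q}\le c\,\kappa^{n/q}$. Since $b$ is non-increasing,
\begin{equation}\label{eq:final}
b(n)\le c\left\{r_i+\kappa^{n/q}+\alpha^Y(q+1-i)\right\},\qquad n\ge0,\ 1\le i\le q.
\end{equation}
The map $f$ does not depend on $x_0$, $n$, $i$ or $q$, so Theorem \ref{thm:main} follows. \qed

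\section{Proofs of the corollaries}\label{ap:cor}

\subsection{Proof of Corollary \ref{cor:mix}}

We use the restart argument of \cite{T23,lovas,LT}. Let $1\le m\le n$, $A\in\F^{X,Y}_{-\infty,j}$ and $B=\{(X_t,Y_t)_{t\ge j+n}\in H\}$, where $H$ is a measurable set of paths. Define $B'$ by replacing $X_t$ with $Z^{x_0}_{j+m,t}$ in $B$. The events $B$ and $B'$ coincide on $\{X_{j+n}=Z^{x_0}_{j+m,j+n}\}$, so
$$
\left|\E[(\ind_A-\P(A))(\ind_B-\ind_{B'})]\right|\le b(n-m).
$$
Lemma \ref{lem:mix} applies to $A$ and $B'$ with $k=l=j$ and $h=m$. Therefore
\begin{equation}\label{eq:transfer}
\alpha^{X,Y}(n)\le\alpha^Y(m)+b(n-m).
\end{equation}

\begin{enumerate}
\item Take $m=q$ and bound $b(n-q)$ by \eqref{eq:final}. The claim follows from $\kappa^{-1}\le2$ and $\alpha^Y(q)\le\alpha^Y(q+1-i)$.

\item With $q=2i-1$, \eqref{eq:rec} gives $b(n+2i)\le\theta b(n)+Li^{-a}$ for some constant $L$. Choose $\delta\in(0,1/4)$ such that $\theta'=\theta(1-4\delta)^{-a}<1$, and put $u_n=n^ab(n)$. For $n\ge1/\delta$ and $i=\lceil\delta n\rceil$, we have $n-2i\ge(1-4\delta)n$, whence
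$$
u_n\le\theta'u_{n-2i}+L\delta^{-a}.
$$
For $n<1/\delta$, we have $u_n\le\delta^{-a}$. By induction, $u_n\le\delta^{-a}\max\{1,L/(1-\theta')\}$ for all $n$. The bound on $\alpha^{X,Y}$ follows from \eqref{eq:transfer} with $m=\lceil n/2\rceil$. \qed
\end{enumerate}

\subsection{Proof of Corollary \ref{cor:stat}}

Let $b_0$ be the coefficient $b$ for the initial value $X_0=x_0$. Then $b_0(n)\le c_0\Delta(n)\to0$, and by stationarity,
$$
\P\left(Z^{x_0}_{t-n',t}\ne Z^{x_0}_{t-n,t}\right)\le b_0(n),\qquad n'\ge n,\ t\in\Z.
$$
Choose $n_k\uparrow\infty$ with $\sum_kb_0(n_k)<\infty$. By the Borel--Cantelli lemma, $Z^{x_0}_{t-n_k,t}$ is a.s.\ constant for large $k$. Its limit $X^*_t$ is a fixed measurable function of $(Y_{u-1},\eps_u)_{u\le t}$, so $(X^*,Y)$ is stationary, and
$$
\P\left(X^*_t\ne Z^{x_0}_{t-n,t}\right)\le b_0(n).
$$
This gives the first bound. Letting $n\to\infty$ shows that $X^*_{t+1}=f(X^*_t,Y_t,\eps_{t+1})$ a.s., so $X^*$ is an MCRE. The proof of \eqref{eq:transfer} now gives $\alpha^{X^*,Y}(n)\le\alpha^Y(m)+b_0(n-m)$, and the second bound follows as in point 1 above. Finally, comparing both $X_n$ and $X^*_n$ with $Z^{x_0}_{0,n}$ yields $\P(\tau>n)=\P(X_n\ne X^*_n)\le b(n)+b_0(n)$. \qed

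\section{Annex}\label{ap:annex}

We check that neither of the tacit conditions in Assumption \ref{as} can be dropped. In both examples $V(x)=x$, the environment is deterministic, and \eqref{eq:minor} holds with $\beta(R,\cdot)=1-e^{-R}$. In particular $\alpha^Y=0$ and {\bf A2} holds. The conclusions are valid for every $f$ and every $x_0$.

\paragraph{The condition $\E V(X_0)<\infty$.}
On $\X=[0,\infty)$, let $Q(y,x,\cdot)=e^{-x}\delta_0+(1-e^{-x})\delta_{x/2}$, with $\gamma=1/2$ and $K=1$. Then $\Delta(n)$ decays faster than any power of $n$, for any $\kappa\in(0,1)$. Choose $X_0$ with $\P(X_0\ge4^n)\ge1/n$ for $n\ge1$. From a point $x\ge4^n$, the chain is halved $n$ times in a row with probability at least $(1-e^{-2^n})^n\ge1/2$, and then $X_n\ge2^n$. Since $Z^{x_0}_{0,n}\le x_0$ a.s., we get $b(n)\ge1/(2n)$ for large $n$.

\paragraph{The condition $K\ge1$.}
Take $\X=(0,\infty)$ and $Y_t=t$. Form $(\gamma_t)_{t\ge0}$ by concatenating the blocks $(2^{-2k-1},2,\ldots,2)$, $k\ge1$, where the $k$th block contains $k$ twos. Then $\Gamma_{0,t}\le2^{-t}$. Put
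$$
K_t=\Gamma_{0,t+1},\qquad Q(t,x,\cdot)=e^{-x}\delta_{K_t}+(1-e^{-x})\delta_{\gamma_tx}.
$$
The drift condition holds, $d_0\le3$, and $d_\ell\le2^{-\ell}$ for $\ell\ge1$. If $X_0=1$, then $X_t=\Gamma_{0,t}\le1$ for all $t$. However, a trajectory started from $x_0$ at the beginning of a run of $n$ twos reaches $2^nx_0$ with probability at least $\prod_{k\ge0}(1-e^{-2^kx_0})>0$. Hence $b(n)$ does not tend to $0$.

\end{document}
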